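\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\hG{\hat{G}}
\def\sP{\mathsf{P}}
\def\sV{\mathsf{V}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eqdist}{\stackrel{\text{\rm (d)}}{=}}

\begin{document}

\title{\bf Age of information for push-out buffers\\ with non-Poisson arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\PP_m$, $m\ge2$, be the non-preemptive LIFO server that holds at most $m$ messages and discards the oldest waiting one on overflow. Kesidis, Konstantopoulos and Zazanis showed how to compute its mean age of information for $m=3$ and Poisson arrivals. We keep the service times i.i.d.\ and independent of the arrivals, and drop the Poisson assumption. For every finite-state Markovian arrival process, every service distribution with finite mean and every $m\ge 2$, we find the Laplace transform of the stationary age. For arbitrary arrivals and initially empty systems, we prove that the expected time-average age of $\PP_2$ is at most twice that of $\PP_m$, and that the constant $2$ is best possible for each $m\ge3$. If the service distribution has nonincreasing hazard rate, the age is stochastically nondecreasing in $m$, whatever the arrivals. With constant service times, in contrast, every ranking of the mean ages of $\PP_2,\ldots,\PP_M$ is produced by some renewal arrival process.
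\end{abstract}

\section{The background}

Messages reach a single server at times $0<T_1<T_2<\cdots$, with $T_k\to\infty$. Some are served to completion and the others are discarded. Let $A(t)$ be the largest arrival time among the messages completely served by time $t$, or $0$ if there are none. The Age of Information (AoI) is $\alpha(t)=t-A(t)$. Service times are positive and i.i.d., with distribution $G$, Laplace transform $\hG$ and mean $1/\mu<\infty$. They are independent of the arrivals, which may be deterministic or random and are arbitrary unless stated otherwise. All systems start empty. If an arrival and a departure coincide, the arrival is handled first.

For an integer $m\ge2$, the system $\PP_m$ has room for $m$ messages, including the one in service. Service is not interrupted, a free server takes the newest waiting message, and an arrival at a full buffer pushes out the oldest waiting message. In $\PP_1$ an arrival replaces the message in service. The system $\BB_m$, $m\ge1$, is the FIFO queue of capacity $m$ that rejects arrivals when full. We write $\alpha_m(t)$ for the AoI of $\PP_m$. The {\em mean AoI} of a system is
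\[
\bar\alpha=\liminf_{t\to\infty}\frac1t\,\E\int_0^t\alpha(v)\,dv ,
\]
denoted by $\bar\alpha_m$ for $\PP_m$. For a regenerative system with cycles of finite mean this is a limit, equal to the stationary expectation.

For Poisson arrivals, Inoue, Masuyama, Takine and Tanaka \cite{IMTT} found the AoI distribution of $\PP_2$ and of the infinite-buffer LIFO system. They also treated these two systems with renewal arrivals and exponential service. Kesidis, Konstantopoulos and Zazanis \cite{KKZa} analyzed $\PP_2$ and $\BB_2$ by a Markov-renewal method and conjectured, for Poisson arrivals, that buffers of size $3$ or more give stochastically larger AoI than buffers of size $1$ or $2$. Our starting point is their note \cite{KKZ}. It gives a procedure for computing $\bar\alpha_3$ with Poisson arrivals, and reports without proof that $\bar\alpha_2<\bar\alpha_3<\cdots$ for constant and for exponential service times. Cao \cite{Cao} has recently treated FIFO systems of any capacity with renewal arrivals in slotted time.

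Beyond Poisson arrivals, the comparisons of LIFO systems that we know of restrict $G$. For exponential service, Bedewy, Sun and Shroff \cite{BSS} proved that preempting in favor of the newest message is stochastically optimal, and Liu, Huang, Li and Ji \cite{LHLJ} showed that discarding stale messages improves non-preemptive LIFO. For new-better-than-used service times, non-preemptive LIFO has mean AoI within $1/\mu$ of the optimum \cite{BSS}; see also the survey \cite{Yates}.

We prove four results.
\begin{itemize}
\item Theorem \ref{exact} extends the computation of \cite{KKZ} from the mean to the distribution, from $m=3$ to all $m\ge2$, and from Poisson arrivals to all finite-state Markovian arrival processes.
\item Theorem \ref{dfr} orders the whole processes $\alpha_1,\alpha_2,\ldots$ for arbitrary arrivals when $G$ has nonincreasing hazard rate.
\item Theorem \ref{two} says that, for arbitrary arrivals and arbitrary $G$, passing from $\PP_2$ to $\PP_m$ can at best halve the mean AoI. The bound is sharp for each $m\ge3$.
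\item Theorem \ref{any} says that with constant service times and suitable renewal arrivals the numbers $\bar\alpha_2,\ldots,\bar\alpha_M$ can come in any order. In particular, every size $m\ge2$ is the unique best one for some renewal process.
\end{itemize}

\section{The analysis}

Let $m\ge2$. The policies do not look at service times, so we may attach these to the services instead of the messages. The $n$th service starts at $U_n$, lasts $\sigma_n$ and ends at $S_n=U_n+\sigma_n$; we put $U_0=S_0=0$. Note that $U_n$ is determined by the arrivals and $\sigma_1,\ldots,\sigma_{n-1}$. The letter $\sigma$ denotes a variable with law $G$, independent of everything else. Let $\ell(t)$ be the last arrival time in $[0,t]$, or $0$ if there is none, and put
\[
\gamma(t)=t-\ell(t),\qquad W_n=\gamma(U_n),\qquad
\beta(t)=t-\ell(U_n)\quad\text{for }U_n\le t<U_{n+1}.
\]
Thus $\beta$ is the age seen at the entrance of the server, known as the age of served information \cite{Yates}. It equals $\gamma$ whenever the server is idle.

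We list the formulas we need and then prove them. Steps 1 and 2 hold for arbitrary arrivals.

\paragraph{Step 1.}
The AoI is related to $\beta$ by
\begin{gather}
A(t)=\ell(U_n),\qquad S_n\le t<S_{n+1},\label{A}\\
\alpha(t)\eqdist(\sigma\wedge t)+\beta\big((t-\sigma)^+\big),\qquad t\ge0.\label{split}
\end{gather}

\paragraph{Step 2.}
If $\PP_m$ and $\PP_2$ are run with the same arrivals and the same sequence $(\sigma_n)$, their starting times satisfy
\begin{equation}\label{earlier}
U_n^{(m)}\le U_n^{(2)},\qquad n\ge1.
\end{equation}
This is a comparison of the kind proved by Sonderman \cite{Son}.

\paragraph{Step 3.}
In this step, the next one and Section \ref{synth}, the arrivals form a Markovian arrival process. That is, there is a finite irreducible Markov chain, the phase, with generator $D=D_0+D_1$ and stationary row vector $\pi$. The matrix $D_1\ne0$ contains the rates of the transitions that bring an arrival, including those from a phase to itself. The matrix $e^{D_0t}$ decays exponentially. Let $\ee$ be the column of ones and define, for $|z|\le1$,
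\[
\sP(z)=\sum_{k\ge0}\sP_kz^k=\E\, e^{(D_0+zD_1)\sigma}.
\]
So $\sP_k$ records the change of phase over a service with $k$ arrivals.

We use row vectors indexed by the phase. In steady state, let $q$ be the vector of probabilities that the system is empty. For $0\le i\le m-2$, let $x_i$ be the vector of rates at which services start with $i$ messages left waiting. These vectors are the unique solution of
\begin{equation}\label{balance}
-qD_0=x_0\sP_0,\qquad
x_i=\1_{i=0}\,qD_1+\sum_{(j+k-1)\wedge(m-2)=i}x_j\sP_k,\qquad
q\ee+\frac1\mu\sum_ix_i\ee=1.
\end{equation}
Here and in \eqref{phi} the sum is over $0\le j\le m-2$ and $k\ge0$. This embedding is classical; see \cite{Blondia}. If $\sP_0$ is invertible, define matrices $C_i$ and $H$ by
\[
\sum_{i\ge0}C_iz^i=-(D_0+zD_1)\big(\sP(z)-zI\big)^{-1},\qquad H=\int_0^\infty(1-G(u))e^{Du}\,du .
\]
Then the solution is
\begin{equation}\label{solved}
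q=\pi\big[I+(C_0+\cdots+C_{m-2})H\big]^{-1},\qquad x_i=qC_i .
\end{equation}
The eigenvalues of $\sP_0$ are the numbers $\hG(-\zeta)$, with $\zeta$ an eigenvalue of $D_0$. So \eqref{solved} applies, for instance, when $D_0$ has real spectrum or the service times are constant.

\paragraph{Step 4.}
Call the $n$th service {\em fresh} if $\ell(U_n)>U_{n-1}$. The process $\beta$ jumps only when a fresh service starts. Let $\nu_f$ be the stationary rate of fresh starts and $\E^0$ the Palm expectation with respect to them. At a fresh start, let $W$ be the time since the last arrival, $L$ the number left waiting, $J$ the phase, and $Y$ the time until the next fresh start. For $s>0$ define rows $\phi_i(s)$ and columns $\chi_i(s)$ with entries
\[
\phi_i(s)_a=\nu_f\,\E^0\big[e^{-sW};L=i,J=a\big],\qquad
\chi_i(s)_a=\E^0\Big[\int_0^Ye^{-st}dt\,\Big|\,L=i,J=a\Big].
\]
Put
\[
\Gamma(s)=\E\,e^{(D_0-sI)\sigma},\qquad
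\sV(z,s)=\sum_{k\ge0}\sV_k(s)z^k=\E\int_0^\sigma e^{(D_0+zD_1)(\sigma-r)}D_1e^{(D_0-sI)r}\,dr .
\]
Then
\begin{align}
\phi_i(s)&=\1_{i=0}\,qD_1+\sum_{(j+k)\wedge(m-2)=i}x_j\sV_k(s),\label{phi}\\
\chi_i(s)&=\frac{1-\hG(s)}{s}\sum_{k=0}^i\Gamma(s)^k\ee+\Gamma(s)^{i+1}(sI-D_0)^{-1}\ee.\label{chi}
\end{align}
The sums for $i=m-2$ in \eqref{balance} and \eqref{phi} reduce to finite ones, because $\sum_k\sP_k=\sP(1)$ and $\sum_k\sV_k(s)=\sV(1,s)$.

\begin{proof}[\bf\em Proof of \eqref{A} and \eqref{split}]
The newest message is never the one pushed out, and it is chosen first. So the message that arrived at $\ell(U_n)$ enters service at $U_n$ or has done so earlier. No later message is among the first $n$ served. This gives \eqref{A}.

For \eqref{split} we look forward in time, as Cao \cite[Section V]{Cao} does for FIFO queues. Fix $v\ge0$ and let $N$ be the first $n$ with $\ell(U_n)>v$. The event $\{N=n\}$ and the time $U_n$ are determined by the arrivals and $\sigma_1,\ldots,\sigma_{n-1}$. Hence $\sigma_N$ has law $G$ and is independent of $U_N$. With $\tilde A(t)=t-\beta(t)$, it follows that
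\[
\P(A(t)>v)=\P(U_N+\sigma_N\le t)=\P(U_N\le t-\sigma)=\P\big(\tilde A((t-\sigma)^+)>v\big).
\]
Thus $A(t)\eqdist\tilde A((t-\sigma)^+)$. Subtract both sides from $t$.
\end{proof}

\begin{proof}[\bf\em Proof of \eqref{earlier}]
Let $E_n$ be the time of the $n$th arrival that finds fewer than $m$ messages. With $E_0=0$ and $S_j=0$ for $j\le0$,
\[
E_n=\min\{T_k:T_k>E_{n-1}\vee S_{n-m}\},\qquad U_n=E_n\vee S_{n-1},\qquad S_n=U_n+\sigma_n .
\]
These recursions are monotone, and $S_{n-m}\le S_{n-2}$. By induction, $E_n$, $U_n$ and $S_n$ are no larger in $\PP_m$ than in $\PP_2$.
\end{proof}

\begin{remark}\label{fifo}
For $m\ge2$, the system $\BB_m$ has the same times $U_n,S_n$ as $\PP_m$, and it satisfies \eqref{A} with $\le$ in place of equality. So its AoI is at least $\alpha_m(t)$ for all $t$. The same holds for any other order of service and any other choice of the waiting or arriving message to discard on overflow, provided that service times are not consulted.
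\end{remark}

\begin{proof}[\bf\em Proof of \eqref{balance} and \eqref{solved}]
The number waiting and the phase at successive service starts form a finite Markov chain. Choose $a,b$ with $D_1(a,b)>0$. From any state, the phase can reach $a$, stay there without arrivals until the system empties, and then move to $b$ with an arrival. So $(0,b)$ is accessible from every state, and the invariant vectors of the chain form a one-dimensional space. Moreover, the arrivals that find the system empty and lead to phase $b$ are regeneration times for the queue and for $\beta$. The cycles are nonlattice and have finite mean, so the steady state exists and is the limit in law.

A service that starts with $j$ waiting and sees $k$ arrivals is followed at once by one with $(j+k-1)\wedge(m-2)$ waiting, unless $j=k=0$. In that case an idle period begins, and its expected occupation times of the phases are given by $(-D_0)^{-1}$. Hence $q=x_0\sP_0(-D_0)^{-1}$, and idle periods end at rate $qD_1$. This gives the first two equations of \eqref{balance}. After eliminating $q$ they are the invariance equations of the chain. The third equation says that the server is either idle or busy, and it fixes the scale.

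The first equation and those for $i<m-2$ are together equivalent to
\[
\Big(\sum_ix_iz^i\Big)\big(\sP(z)-zI\big)\equiv-q(D_0+zD_1)\pmod{z^{m-1}},
\]
that is, to $x_i=qC_i$ for $0\le i\le m-2$. Given these, summing over $i$ shows that the equation for $i=m-2$ is equivalent to $qD+\sum_ix_i(\sP(1)-I)=0$. Put $Z=I+(C_0+\cdots+C_{m-2})H$. Since $HD=\sP(1)-I$, the last condition reads $qZD=0$. Since $H\ee=\ee/\mu$, the normalization reads $qZ\ee=1$. So $(q,(qC_i))$ solves \eqref{balance} exactly when $qZ=\pi$. This square system therefore has exactly one solution, and $Z$ is invertible.
\end{proof}

\begin{proof}[\bf\em Proof of \eqref{phi} and \eqref{chi}]
Fresh starts are of two kinds. Arrivals at an empty system occur at rate $qD_1$ and have $W=L=0$. The other fresh starts are the ends of services that saw at least one arrival. Suppose that such a service began with $j$ waiting and saw $k+1$ arrivals, the last of them $r$ time units before its end. Then $W=r$ and $L=(j+k)\wedge(m-2)$. The matrix $\sV_k(s)$ accounts for $k$ arrivals in time $\sigma-r$, one further arrival, and none in the remaining time $r$, with weight $e^{-sr}$. This proves \eqref{phi}.

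Now begin at a fresh start with $L=i$. For $0\le k\le i$, the $(k+1)$th service lies in $[0,Y)$ exactly when the first $k$ services see no arrival. It contributes $\Gamma(s)^k\ee\,(1-\hG(s))/s$ to $\chi_i(s)$. If all $i+1$ services see no arrival, then $[0,Y)$ ends with an idle period, which contributes $\Gamma(s)^{i+1}\int_0^\infty e^{(D_0-sI)t}\ee\,dt$. Adding these terms gives \eqref{chi}.
\end{proof}

\section{The synthesis}\label{synth}

\begin{theorem}\label{exact}
Let the arrivals be a Markovian arrival process as in Step 3, let $G$ have finite mean, and let $m\ge2$. The stationary AoI $\alpha_m$ of $\PP_m$ satisfies
\begin{equation}\label{LT}
\E e^{-s\alpha_m}=\hG(s)\sum_{i=0}^{m-2}\phi_i(s)\chi_i(s),\qquad s>0,
\end{equation}
with $\phi_i,\chi_i$ given by \eqref{phi} and \eqref{chi}. With $\nu=\sum_ix_i\ee$,
\begin{equation}\label{mean}
\E\alpha_m=\frac1\mu+\frac{\nu\,\E\sigma^2}{2}
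-\frac{d}{ds}\bigg|_{s=0}\ \sum_{i=0}^{m-2}\phi_i(s)\Big(\frac1\mu\sum_{k=0}^i\Gamma(s)^k+\Gamma(s)^{i+1}(sI-D_0)^{-1}\Big)\ee .
\end{equation}
The mean is finite if and only if $\E\sigma^2<\infty$.
\end{theorem}

\begin{proof}
Letting $t\to\infty$ in \eqref{split} gives $\E e^{-s\alpha_m}=\hG(s)\,\E e^{-s\beta}$ in steady state. Between two fresh starts, $\beta$ grows at unit rate from $W$. By the Palm inversion formula \cite{BB},
\[
\E e^{-s\beta}=\nu_f\,\E^0\Big[e^{-sW}\int_0^Ye^{-st}dt\Big].
\]
Given $(L,J)$, the variables $W$ and $Y$ are independent, and \eqref{LT} follows.

Because $e^{D_0t}$ decays exponentially, $\phi_i(s)$, $\Gamma(s)$ and $(sI-D_0)^{-1}$ are analytic near $0$. The function $(1-\hG(s))/s$ has limit $1/\mu$ and right derivative $-\E\sigma^2/2$ at $0$. Also $\sum_i\phi_i(0)\sum_{k\le i}\Gamma(0)^k\ee=\nu$, since both sides are the rate of all service starts. Differentiating \eqref{LT} now gives \eqref{mean} and the last assertion.
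\end{proof}

\begin{remark}
For Poisson arrivals of rate $\lambda$ we have $D_1=-D_0=\lambda$. With $m=2$, formula \eqref{LT} becomes
\[
\frac{\hG(s)}{1/\mu+\hG(\lambda)/\lambda}
\Big(\hG(\lambda)+\frac{\lambda(1-\hG(\lambda+s))}{\lambda+s}\Big)
\Big(\frac{1-\hG(s)}{s}+\frac{\hG(\lambda+s)}{\lambda+s}\Big),
\]
in agreement with \cite[Theorem 2]{KKZa}. For $m=3$, a comparison with \cite{KKZ} requires a change in the weight called $q$ in equation (6) there. The weight needed is the probability that a service saw exactly one arrival, given that it left two messages behind. Such a service must follow a departure that also left two. By stationarity the weight is therefore $-\lambda\hG'(\lambda)$, without the denominator $1-\hG(\lambda)$.
\end{remark}

\section{Comparisons}

We state three theorems on the effect of the buffer size and then prove them.

\begin{theorem}\label{dfr}
Suppose that $1-G(x)=\exp(-\int_0^xh(u)\,du)$ with $h$ nonincreasing. For any arrival process, the systems $\PP_1,\PP_2,\ldots$ can be constructed on one probability space, with the same arrivals, so that almost surely
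\[
\alpha_1(t)\le\alpha_2(t)\le\alpha_3(t)\le\cdots\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{theorem}\label{two}
For any arrival process, any $G$, any $m\ge3$ and any $t>0$,
\begin{equation}\label{factor}
\E\int_0^t\alpha_2(v)\,dv\le2\,\E\int_0^t\alpha_m(v)\,dv .
\end{equation}
In particular $\bar\alpha_2\le2\bar\alpha_m$. Conversely, for each $m\ge3$ and $c<2$ there are a periodically repeated deterministic arrival pattern and a two-point distribution $G$ with $\bar\alpha_2>c\,\bar\alpha_m$.
\end{theorem}

\begin{theorem}\label{any}
Let all service times equal $1$. Let $M\ge2$ and let $m_1,\ldots,m_{M-1}$ be any permutation of $2,\ldots,M$. There is a renewal arrival process, whose interarrival times take finitely many values, for which
\[
\bar\alpha_{m_1}<\bar\alpha_{m_2}<\cdots<\bar\alpha_{m_{M-1}},
\]
while $\PP_1$, all $\PP_m$ with $m>M$, and all $\BB_m$ with $m\ge1$ have mean AoI larger than $\bar\alpha_{m_{M-1}}$.
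\end{theorem}

\begin{proof}[\bf\em Proof of Theorem \ref{dfr}]
We use the hazard-rate coupling of renewal theory \cite{Brown,Lindvall}. Take a unit-rate Poisson process on $(0,\infty)^2$, independent of the arrivals. In every system, a service begun at time $u$ ends, unless preempted, at the first $t>u$ for which there is a point $(t,y)$ with $y\le h(t-u)$. By the strong Markov property each system has the correct law. Almost surely no completion coincides with an arrival.

Fix $m\ge1$. We claim that at all times:
\begin{itemize}
\item[(i)] $\PP_m$ holds no more messages than $\PP_{m+1}$;
\item[(ii)] if $\PP_m$ is busy, its current service began no earlier than that of $\PP_{m+1}$.
\end{itemize}
We use induction over the arrivals and completions of the two systems, which are finitely many in bounded intervals. An arrival preserves (i). It either starts a service in $\PP_m$ or changes neither current service, so it preserves (ii). A completion in $\PP_m$ alone preserves both properties. Suppose that $\PP_{m+1}$ completes a service. If $\PP_m$ is idle, there is nothing to check. If $\PP_m$ is busy, then by (ii) its hazard rate is at least as large, so it completes at the same instant. Both counts fall by one and any new services start together. This proves the claim.

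The AoI of $\PP_{m+1}$ can drop only at a time $t$ when it completes a service, begun at $u$ say. By \eqref{A} its value of $A$ is then $\ell(u)$. If $\PP_m$ is idle, its value of $A$ is $\ell(t)\ge\ell(u)$. Otherwise it completes at $t$ a service begun at some $u'\ge u$, and its value of $A$ is $\ell(u')\ge\ell(u)$. Both statements also hold for $m=1$. Hence $\alpha_m\le\alpha_{m+1}$ at all times.
\end{proof}

\begin{proof}[\bf\em Proof of \eqref{factor}]
Couple the systems as in Step 2. Let $\beta_m$ be the process $\beta$ of $\PP_m$, and let $u_m(v)$ be the elapsed time of the service in progress at $v$, or $0$ if there is none. Then
\begin{equation}\label{sandwich}
\beta_m\ge\gamma,\qquad\beta_m\ge u_m,\qquad
\beta_2\le\gamma+u_2+\sum_{n\ge1}W_n\1_{[U_n,S_n)},
\end{equation}
where $W_n,U_n,S_n$ without superscripts refer to $\PP_2$. By \eqref{earlier},
\begin{equation}\label{elapsed}
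\int_0^tu_2(v)\,dv=\frac12\sum_n\big(\sigma_n\wedge(t-U_n)^+\big)^2
\le\frac12\sum_n\big(\sigma_n\wedge(t-U^{(m)}_n)^+\big)^2=\int_0^tu_m(v)\,dv .
\end{equation}

In $\PP_2$ nothing is left waiting when a service starts, so every service is fresh. The intervals $(U_n-W_n,U_n]$ are therefore disjoint. Put $g(v)=\E(\sigma\wedge v^+)$ and $\Lambda(t)=\int_0^tg(v)\,dv$. Since $\sigma_n$ is independent of $(U_n,W_n)$ and $g$ is nondecreasing,
\begin{equation}\label{waits}
\E\int_0^t\sum_nW_n\1_{[U_n,S_n)}(v)\,dv=\E\sum_nW_n\,g(t-U_n)
\le\E\sum_n\int_{U_n-W_n}^{U_n}g(t-v)\,dv\le\Lambda(t).
\end{equation}
Let $b_m(t)=\E\int_0^t\beta_m(v)\,dv$. From \eqref{sandwich}--\eqref{waits} we get $b_2\le2b_m+\Lambda$. Integrating \eqref{split} gives
\[
\E\int_0^t\alpha_m(v)\,dv=\Lambda(t)+\E\,b_m\big((t-\sigma)^+\big),\qquad m\ge2 .
\]
So the left side of \eqref{factor} is at most $\Lambda(t)+\E\Lambda((t-\sigma)^+)+2\,\E\,b_m((t-\sigma)^+)$. As $\Lambda$ is nondecreasing, this is at most the right side.
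\end{proof}

\begin{proof}[\bf\em Proof that the constant $2$ is best possible]
We make long services rare, and arrange that $\PP_m$ performs them while nothing arrives, whereas $\PP_2$ performs them while updates keep coming.

Fix $m\ge3$, a large integer $K$ and a small $p>0$. A service is {\em long}, of length $1$, with probability $p$, and otherwise {\em short}, of length $p^4$. Limits are taken as $p\to0$ first and $K\to\infty$ afterwards. ``Likely'' means with probability tending to $1$. One period of the arrival pattern has three parts.
\begin{itemize}
\item[(a)] A {\em cluster} consists of $m$ arrivals spaced $p^4/m$ apart. For $0\le i<K$, train $i$ consists of clusters starting at the times $i+jp^2$, $1\le j\le K/p$.
\item[(b)] Put $t_k=K+\frac25Kp+k(1-p)$. For $0\le k<2K^2$, a {\em burst} of $\lfloor p^{-3/2}\rfloor$ arrivals spaced $p^3$ apart starts at $t_k$. For odd $k$ there are also single arrivals at $t_k+i/K$, $1\le i<K$.
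\item[(c)] Nothing more arrives until the period ends at time $t_{2K^2}+m$.
\end{itemize}
Both systems are empty at the end of each period. Interarrival times are at most $m+1$ and services last at most $1$, so both ages are bounded by $m+3$.

Consider part (a) in $\PP_d$, where $d\in\{2,m\}$. A cluster that finds the system empty fills it. With probability $(1-p)^d$ the next $d$ services are short, and the next cluster again finds the system empty. Otherwise a long service starts within time $mp^4$. If this happens at cluster $j$ of train $i$, the long service ends within time $mp^4$ after $i+1+jp^2$. At most $2m$ services start between its end and time $i+1+(j+1)p^2$. If they are all short, the system is empty at that time, and the trials resume with cluster $j+1$ of the next train.

Thus, outside an event of probability at most $2mKp$ and as long as the trains do not run out, the index of the cluster that launches the long service advances from train to train by independent geometric variables with parameter $1-(1-p)^d\sim dp$. By Chebyshev's inequality the sum of $K$ such variables, divided by $K/p$, tends to $1/d$ in probability. So it is likely that the trains do not run out and that the long service launched by the last train ends at time $K+Kp(1/d+o(1))$. Now $1/m<2/5<1/2$. Hence it is likely that $\PP_m$ is empty at $t_0$, while $\PP_2$ stays in a long service throughout burst $0$ and is empty at $t_1$.

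Consider part (b). If burst $k$ finds a system empty, then with probability tending to $1$ as $p\to0$ its first message has a short service and a later one has a long service. The long service starts before $t_k+p^{3/2}$, so it ends in $[t_{k+1}+p,\,t_{k+1}+2p]$, after burst $k+1$ is over. At most $m+K$ further services start before $t_{k+2}$. With probability at least $1-(m+K)p$ they are all short, and then the system is empty at $t_{k+2}$. The number of bursts does not depend on $p$. So it is likely that this sequence of events occurs in $\PP_m$ for every even $k$ and in $\PP_2$ for every odd $k$.

On this event $\PP_2$ delivers, before $t_{k+1}$, no message that arrived after burst $k$. For even $k$ there is no such message, and for odd $k$ the server is occupied. So $\alpha_2(t)\ge t-t_k-p^{3/2}$ on every interval $[t_k,t_{k+1})$. In $\PP_m$ we have $\alpha_m(t)\le t-t_k$ on $[t_k+p^4,t_{k+1})$ for even $k$, and $\alpha_m(t)\le2/K$ on $[t_k+2/K,t_{k+1})$ for odd $k$. The rest of the period has length $O(K)$, and the ages are bounded. Hence, over one period,
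\[
\E\int\alpha_2\ge(1-o(1))K^2,\qquad\E\int\alpha_m\le\big(\tfrac12+o(1)\big)K^2 .
\]
So $\bar\alpha_2/\bar\alpha_m$ exceeds $c$ for large $K$ and small $p$.
\end{proof}

\begin{remark}
For new-better-than-used $G$, the additive bound of \cite{BSS} already implies $\bar\alpha_2\le\bar\alpha_m+1/\mu\le2\bar\alpha_m$. In the example above $1/\mu\to0$ while $\bar\alpha_2-\bar\alpha_m\to1/4$. So for general $G$ no fixed multiple of $1/\mu$ bounds the difference.
\end{remark}

\begin{proof}[\bf\em Proof of Theorem \ref{any}]
The arrivals will be almost periodic, so that the mean AoI is governed by the offset between arrivals and service starts. Rare long gaps reset this offset in small buffers and shift it in large ones.

\smallskip\noindent{\em The arrival process.}
Let $R(m_i)=i$ be the prescribed rank, and put
\[
\epsilon=\frac1{32M^3},\qquad c_j=\frac18+\frac{R(j)-R(j-1)}{8M}\in\Big(0,\frac14\Big),\quad3\le j\le M .
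\]
For an integer $n\ge3$ define a random {\em type} $\xi$ and {\em shift} $\theta$ by
\[
(\xi,\theta)=
\begin{cases}
(2,\,1-1/n)&\text{with probability }1/8,\\
(j,\,c_j)&\text{with probability }7\epsilon/8\text{, for each }3\le j\le M,\\
(M+1,\,1/4)\text{ or }(M+1,\,3/4)&\text{with probability }r/2\text{ each},
\end{cases}
\]
where $r=\frac78(1-(M-2)\epsilon)>\frac45$. Take a small $p>0$ such that $\delta=p^2$ is irrational. With $T_0=0$, the gaps $X_k=T_k-T_{k-1}$ are i.i.d. With probability $1-p$ a gap is {\em ordinary} and equals $(1-\delta)/n$. Otherwise it is {\em special} and equals $(1-\delta)(\xi-1-\theta/n)$. No sum of gaps is an integer, so arrivals never coincide with departures. Below, $o(1)$ refers to $p\to0$ with $M$ and $n$ fixed, and is uniform in $m$.

A {\em run} is a maximal sequence of ordinary gaps. Let $m\ge2$. Just after an arrival the remaining work is at least $1$, so the server is busy throughout a run. Two consecutive ordinary gaps contain at most one departure. Therefore the number present just after an arrival does not decrease along a run, and
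\begin{equation}\label{fill}
\text{after $2i$ consecutive ordinary gaps it is at least }m\wedge(i+1).
\end{equation}

\smallskip\noindent{\em Reduction to offsets.}
In $\PP_m$, $m\ge2$, let $w_k\in[0,1)$ be the time from $T_k$ to the first service start at or after $T_k$. Define the {\em offset} $\psi_k=\{nw_k\}$, where braces denote the fractional part. If arrival $k$ finds the system empty, then $\psi_k=0$. Otherwise $w_k=\{w_{k-1}-X_k\}$. So, modulo $1$, an ordinary gap adds $\delta$ to the offset, and a special gap that does not empty the system adds $\theta+\delta(n\xi-n-\theta)$.

We have $\alpha(t)=1+\beta(t-1)$ for $t\ge1$, and $\beta=\gamma+\sum_kX_k\1_{[T_k,T_k+w_k)}$. These processes are bounded, and $T_k/k\to\E X_1$. Integrating gives
\[
\bar\alpha_m=1+\frac{\E X_1^2}{2\E X_1}+\liminf_{k\to\infty}\frac1k\sum_{i\le k}\frac{\E X_iw_i}{\E X_1}
=1+\frac1{2n}+\liminf_{k\to\infty}\frac1k\sum_{i\le k}\E w_i+o(1).
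\]
If the $n-1$ gaps after $T_i$ are ordinary and $\psi_i<1-n\delta$, then
\[
\sum_{j=0}^{n-1}w_{i+j}=\sum_{j=0}^{n-1}\Big(\Big\{w_i-\frac jn\Big\}+\frac{j\delta}n\Big)=\psi_i+\frac{n-1}2(1+\delta).
\]
In a run of $N$ gaps the offset lies in $[1-n\delta,1)$ at most $(n+1)(2+\delta N)$ times. So the indices $i$ for which one of the two conditions fails have long-run frequency $o(1)$. Consequently
\begin{equation}\label{offset}
n\Big(\bar\alpha_m-\frac32\Big)=\liminf_{k\to\infty}\frac1k\sum_{i\le k}\E\psi_i+o(1).
\end{equation}

\smallskip\noindent{\em The sizes $2\le m\le M$.}
Two consecutive gaps of type $M+1$ empty the system. It is therefore regenerative, and we may compute with a two-sided i.i.d.\ sequence of gaps, the state at each arrival being a function of the earlier gaps. List the special gaps before a fixed arrival $k$ in reverse order, with types and shifts $(\xi_1,\theta_1),(\xi_2,\theta_2),\ldots$. Put
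\[
\kappa=\min\{i:\xi_i>m\},\qquad\Psi_m=\{\theta_1+\cdots+\theta_{\kappa-1}\}.
\]
With probability $1-o(1)$, each of the first $\kappa$ listed gaps comes immediately after at least $2M$ ordinary gaps, and all of them lie among the last $p^{-3/2}$ gaps. By \eqref{fill}, each then begins with a full buffer. The remaining work is $m-1+w$, where $w$ is the value of $w_i$ at the arrival that opens the gap. The gaps numbered $i<\kappa$ are shorter than $m-1$ and do not empty the system. For small $p$, gap $\kappa$ is longer than $m-1/n$, so it empties the system unless $w>1-1/n$.

To bound the probability of this exception, let $N$ be the number of ordinary gaps just before gap $\kappa$, and let $w'$ be the value of $w_i$ at the start of that run. Then $w=\{w'-N(1-\delta)/n\}$, where $N$ is independent of $w'$ and $\P(N=j)=p(1-p)^j$. Among $n$ consecutive values of $N$, at most two give $w>1-1/n$. So the exception has probability at most $2p/(1-(1-p)^n)=2/n+o(1)$.

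Outside these events, $\psi_k=\{\Psi_m+\eta\}$ with $0\le\eta\le nM\delta p^{-3/2}=o(1)$. The shifts are rational, so $\Psi_m$ lies in a finite subset of $[0,1)$ that does not depend on $p$. Hence $\psi_k=\Psi_m+\eta$ for small $p$, and \eqref{offset} gives
\begin{equation}\label{close}
\big|n(\bar\alpha_m-\tfrac32)-\E\Psi_m\big|\le\frac2n+o(1).
\end{equation}

Next we evaluate $\E\Psi_m$ as $n\to\infty$. Each gap of type $2$ contributes $-1/n$ modulo $1$. Look at the first two types different from $2$ in the list. If the first exceeds $m$, then $\Psi_m\to\1_{\xi_1=2}$, which has conditional mean $1/8$. The first equals a given $j\in\{3,\ldots,m\}$ with probability $\epsilon$, and then $\Psi_m\to c_j$ unless the second is also at most $m$. Both are at most $m$ with probability less than $M^2\epsilon^2=\epsilon/(32M)$. Thus $\limsup_{n\to\infty}|\E\Psi_m-y_m|\le\epsilon/(32M)$, where
\[
y_m=\frac18+\epsilon\sum_{j=3}^m\Big(c_j-\frac18\Big)=\frac18+\frac{\epsilon\,(R(m)-R(2))}{8M}.
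\]
Fix $n$ large. By \eqref{close}, for all sufficiently small $p$,
\[
\big|n(\bar\alpha_m-\tfrac32)-y_m\big|<\frac{\epsilon}{16M},\qquad2\le m\le M .
\]
So these means are in the prescribed order, and all are less than $3/2+1/(7n)$.

\smallskip\noindent{\em The other systems.}
It remains to show that each has mean AoI at least $3/2+1/(5n)-o(1)$.

Consider $\PP_m$ with $m>M$. For large $k$, with probability $r-o(1)$ the last special gap before $T_k$ has type $M+1$ and comes immediately after at least $2M$ ordinary gaps. By \eqref{fill} it begins with more than $M$ units of work, so it does not empty the system. Given all other gaps, its two equally likely shifts produce values of $\psi_k$ that differ by $1/2$. Their average is at least $1/4$. So $\E\psi_k\ge r/4-o(1)$, and \eqref{offset} gives the bound.

For the remaining systems we count only the time within runs, omitting a bounded stretch at each end of every run. This is a fraction $1-o(1)$ of all time. The system $\PP_1$ delivers nothing during a run, so its mean AoI tends to infinity. The system $\BB_1$ accepts every $(n+1)$th arrival, so its AoI averages $1+(n+1)(1-\delta)/(2n)=3/2+1/(2n)-o(1)$. For $\BB_m$ with $m\ge2$, statement \eqref{fill} still holds. Hence a message accepted after the third gap of a run finds at least $1-1/n$ units of work ahead of it. After a bounded initial stretch of the run, the AoI just after each departure is therefore at least $2-1/n$. Departures are one unit apart, so the AoI averages at least $5/2-1/n$. Taking $p$ small completes the proof.
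\end{proof}

\section{Afterword}

\noindent
1.\ By Remark \ref{fifo}, inequality \eqref{factor} also holds with $\BB_m$, $m\ge2$, on the right. Under the hypothesis of Theorem \ref{dfr}, the AoI of $\PP_2$ is stochastically no larger than that of any $\PP_m$ or $\BB_m$ with $m\ge2$.

\noindent
2.\ Theorem \ref{dfr} needs a condition on $G$. Take $G$ continuous, arrivals at $1$ and $1+u$, and no others up to time $t=1+u+v$. Then $\P(\alpha_1(t)=t)=(1-G(u))(1-G(v))$ and $\P(\alpha_2(t)=t)=1-G(u+v)$. So the conclusion forces $G$ to be new-worse-than-used. We do not know the exact class of distributions for which it holds.

\noindent
3.\ The conjecture of \cite{KKZa} and the orderings reported in \cite{KKZ} concern Poisson arrivals, so Theorem \ref{any} does not contradict them. It shows that the conjecture, and the ordering for constant service times, cannot be extended to renewal arrivals. The differences between $\bar\alpha_2,\ldots,\bar\alpha_M$ in its proof are small, and the pattern that approaches the ratio $2$ is not a renewal process. We have not determined the supremum of $\bar\alpha_2/\bar\alpha_m$ over renewal arrivals.

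\begin{thebibliography}{99}

\bibitem{BB}
F.~Baccelli and P.~Br\'emaud. {\em Elements of Queueing Theory}, 2nd ed. Springer, Berlin, 2003.

\bibitem{BSS}
A.M.~Bedewy, Y.~Sun and N.B.~Shroff. Minimizing the age of information through queues. {\em IEEE Trans.\ Inform.\ Theory} {\bf 65}, 2019; arXiv:1709.04956.

\bibitem{Blondia}
C.~Blondia. The N/G/1 finite capacity queue. {\em Stochastic Models} {\bf 5}, 1989.

\bibitem{Brown}
M.~Brown. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. {\em Ann.\ Probab.} {\bf 8}, 1980.

\bibitem{Cao}
D.~Cao. A recursive characterization of age of information in G/G/1/C queues. arXiv:2612.28057, 2026.

\bibitem{IMTT}
Y.~Inoue, H.~Masuyama, T.~Takine and T.~Tanaka. A general formula for the stationary distribution of the age of information and its application to single-server queues. {\em IEEE Trans.\ Inform.\ Theory} {\bf 65}, 2019; arXiv:1804.06139.

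\bibitem{KKZa}
G.~Kesidis, T.~Konstantopoulos and M.A.~Zazanis. Age of information without service preemption. arXiv:2104.08050, 2021.

\bibitem{KKZ}
G.~Kesidis, T.~Konstantopoulos and M.A.~Zazanis. Age of information for small buffer systems. arXiv:2106.08473, 2021.

\bibitem{Lindvall}
T.~Lindvall. On coupling of renewal processes with use of failure rates. {\em Stochastic Process.\ Appl.} {\bf 22}, 1986.

\bibitem{LHLJ}
Z.~Liu, L.~Huang, B.~Li and B.~Ji. Anti-aging scheduling in single-server queues: a systematic and comparative study. arXiv:2003.04271, 2020.

\bibitem{Son}
D.~Sonderman. Comparing multi-server queues with finite waiting rooms, I: Same number of servers. {\em Adv.\ Appl.\ Probab.} {\bf 11}, 1979.

\bibitem{Yates}
R.D.~Yates, Y.~Sun, D.R.~Brown III, S.K.~Kaul, E.~Modiano and S.~Ulukus. Age of information: an introduction and survey. arXiv:2007.08564, 2020.

\end{thebibliography}

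\end{document}
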